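\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tO}{\smash{\widetilde{O}}}
\newcommand{\Regret}{\mathrm{R}_T}

\title{Online Learning with Many Experts on a Regret Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the covering-number regret bound of \citet{cohen2017} for prediction with an arbitrary, possibly infinite, set of experts. The learner runs exponential weights and gives half of its probability mass to an expert against whom its regret exceeds a budget. A single potential shows that the regret is at most $7\epsilon T+7\sqrt{NT}$, where $N$ is the $\epsilon$-covering number of the realized losses.

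The bound has no logarithmic factor and holds for all $\epsilon$ at once, so the same argument also proves their result on choosing $\epsilon$ in hindsight.
\end{abstract}

\section{Introduction}

In \emph{prediction with expert advice}, a learner and an environment play for $T$ rounds over a nonempty set $X$ of experts. In round $t$ the learner draws an expert $I_t\in X$ while the environment selects a function $\ell_t:X\to[-1,1]$. The learner then sees $\ell_t$ and pays $\ell_t(I_t)$. Its performance is measured by the expected regret
\[
\Regret=\E\left[\sum_{t=1}^T\ell_t(I_t)-\inf_{i\in X}\sum_{t=1}^T\ell_t(i)\right].
\]

The classical guarantee $O(\sqrt{T\log|X|})$ says nothing when $X$ is huge. Still, a huge set of experts may display only a few kinds of behavior. Suppose that, once the game is over, we can name $N$ experts such that every expert stayed within $\epsilon$ of one of them throughout. The main theorem of \citet[Theorem~3]{cohen2017} is that regret
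\begin{equation}\label{eq:cm}
\tO\big(\epsilon T+N+\sqrt{NT}\big)
\end{equation}
is achievable by a learner who is given $\epsilon$ but knows neither $N$ nor these experts.

Their proof grows a packing of $X$ and restarts exponential weights whenever the packing changes. It invokes a regret theorem for time-varying learning rates in each phase, compares the best expert with a sequence of representatives, adds up the phases by Cauchy--Schwarz and a lemma on sums of logarithms, and finishes with the duality between packing and covering. To remove the need to know $\epsilon$, they run a second learner over a grid of accuracies.

\subsection{Our contributions}

We prove \eqref{eq:cm}, and its version with unknown $\epsilon$, by one potential argument that quotes no earlier result. There is no packing, no restart and no sum over phases.

The simplification comes from two choices. First, the learner never measures distances between experts. It keeps a budget for its regret and \emph{promotes} an expert only when that expert breaks the budget. After a promotion, no expert close to the promoted one can break the budget again, so promotions are counted directly against a cover. Second, the meaning of ``close'' is set by the learning rate, which rises with each promotion. It reaches any given $\epsilon$ after about $\epsilon^2T$ promotions, so $\epsilon$ never has to be tuned.

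Our algorithm differs from theirs, and some change is necessary: their pseudocode, taken literally, has linear regret on an instance with three experts (Appendix~\ref{app:example}). We therefore take their theorem to be the assertion that \eqref{eq:cm} is achievable, and we prove it under the same assumptions.

\subsection{Related work}

The update we use is the exponential weights rule of \citet{littlestone1994} and \citet{freund1997}; see \citet{cesa2006}. The following lines of work are the closest to ours.

\paragraph{Branching experts.}
\citet{gofer2013} study sets of experts that grow along a tree. As applications they bound the regret by the number of distinct leaders and by the number of clusters of cumulative losses. The rate $\sqrt{NT}$ for $N$ exactly distinct experts and its optimality go back to them, as does the idea of adjusting the weights of a running algorithm when a new leader appears. \citet{wu2021} obtain tight bounds for branching experts under an $\epsilon$-cover assumption, for both adversarial and stochastic losses. Their adversarial analysis passes to surrogate losses, cuts time into intervals on which the set of experts is fixed, and analyzes time-varying learning rates on each interval. Our claim to novelty concerns the proof and not the rate.

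\paragraph{Weight sharing and growing pools.}
Mixing the current distribution with another one, at a logarithmic price for each existing weight, is the fixed-share idea of \citet{herbster1998}, developed further by \citet{bousquet2002}. \citet{mourtada2017} use such updates for experts who arrive over time. Our promotion step is a mixing step of this kind.

\paragraph{Leaders and thresholds.}
\citet{hazan2016} feed the successive leaders to multiplicative weights algorithms and obtain regret $O(\sqrt{\Lambda T\log(\Lambda T)})$, given a bound $\Lambda$ on the number of distinct leaders. \citet{asi2026} subscribe to an expert when its lead crosses a random threshold, and treat the learner's advantage as a budget. Their aim is to use few experts from a finite set, and their regret depends on the size of that set.

\section{Preliminaries and Main Results}

We record one elementary inequality and one definition, and then state the results. All distributions on $X$ have finite support, and $\delta_j$ is the point mass at $j$.

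\subsection{Exponential weights}

Let $p$ be a distribution, let $\ell:X\to[-1,1]$, and put $\bar\ell=\sum_i p(i)\ell(i)$. The exponential update with rate $\eta\in[0,1]$ replaces $p$ by
\[
p'(i)=p(i)e^{-\eta\ell(i)}/Z,\qquad Z=\sum_i p(i)e^{-\eta\ell(i)}.
\]
Since $e^{x}\le1+x+x^2$ for $|x|\le1$, we have $\ln Z\le Z-1\le-\eta\bar\ell+\eta^2$. Hence, if $\eta>0$ and $p(j)>0$,
\begin{equation}\label{eq:step}
\frac1\eta\ln\frac1{p'(j)}-\frac1\eta\ln\frac1{p(j)}
=\ell(j)+\frac{\ln Z}{\eta}\le\ell(j)-\bar\ell+\eta .
\end{equation}

\subsection{Covering}

\begin{definition}[Cover]
Let $L_T=(\ell_1,\dots,\ell_T)$ and $\epsilon\ge0$. The \emph{$\epsilon$-ball} around $c\in X$ consists of the experts $i$ with $|\ell_t(i)-\ell_t(c)|\le\epsilon$ for all $t\le T$. The \emph{covering number} $\N(\epsilon,L_T)$ is the least number of $\epsilon$-balls whose union is $X$.
\end{definition}

\subsection{Main results}

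\begin{theorem}\label{thm:main}
For every loss sequence $L_T$ and every $\epsilon\ge0$, Algorithm~\ref{alg:budget} of Section~\ref{sec:alg} satisfies
\[
\Regret\le7\sqrt{\epsilon^2T^2+T\,\N(\epsilon,L_T)}.
\]
\end{theorem}

This implies \eqref{eq:cm}. The algorithm does not depend on $\epsilon$, so we also get the following sharpening of \citet[Corollary~4]{cohen2017}.

\begin{corollary}\label{cor:tune}
Algorithm~\ref{alg:budget} satisfies $\Regret\le7\inf_{\epsilon\ge0}\big\{\epsilon T+\sqrt{T\,\N(\epsilon,L_T)}\big\}$.
\end{corollary}

The proof bounds the regret of the learner's \emph{distributions} on every loss sequence. If the environment reacts to past draws, both results therefore hold with an expectation on the right-hand side.

\section{Algorithm}\label{sec:alg}

Algorithm~\ref{alg:budget} keeps a distribution $p$, the number $t$ of rounds played, and the number $k$ of promotions made. We write $R(i)$ for its regret so far against expert $i$, computed with the mean loss of $p$ in each round. The learning rate and the budget always have the current values
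\[
\eta=\sqrt{k/T},\qquad B=2k+2\sqrt{kT}+3\eta t .
\]
Each term of $B$ has one job. The first pays for overshooting the budget, the second for halving the weights, and the third for playing the rounds.

\begin{algorithm}[ht]
\caption{Exponential Weights on a Budget}\label{alg:budget}
\begin{algorithmic}
\STATE \textbf{Parameter}: horizon $T$.
\STATE \textbf{Initialize}: $t=k=0$, $R\equiv0$, and $p$ a point mass at any expert.
\WHILE{$t<T$}
\STATE \textbf{Play}: set $t\gets t+1$, draw $I_t\sim p$, observe $\ell_t$, and let $\bar\ell_t=\sum_i p(i)\ell_t(i)$.
\STATE \qquad For all $i$, set $R(i)\gets R(i)+\bar\ell_t-\ell_t(i)$.
\STATE \qquad Apply the exponential update to $p$ with loss $\ell_t$ and rate $\eta$.
\IF{$R(j)>B$ for some expert $j$}
\STATE \textbf{Promote} one such $j$: set $p\gets\frac12p+\frac12\delta_j$ and $k\gets k+1$.
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

There is at most one promotion per round, so $k\le T$ and $\eta\le1$.

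\subsection{Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In each promotion, $k$ and $\eta$ refer to the new values. Since $\sqrt k-\sqrt{k-1}\ge1/(2\sqrt k)$,
\begin{equation}\label{eq:budget}
\text{a play step raises $B$ by $3\eta$, and a promotion raises it by at least $2+1/\eta$.}
\end{equation}

\emph{The budget holds at the end of every round.}
Suppose that $R(i)\le B$ for all $i$ when a round begins, as is true initially. After the play step, $R(i)\le B+2$ for all $i$. If nobody is promoted, then $R(i)\le B$ for all $i$ by the test. Otherwise \eqref{eq:budget} shows that, just after the promotion,
\begin{equation}\label{eq:slack}
R(i)+1/\eta\le B\qquad\text{for all }i .
\end{equation}

\emph{Once $\eta\ge\epsilon$, each $\epsilon$-ball receives at most one promotion.}
Suppose that $j$ is promoted with $\eta\ge\epsilon$. Let $i$ be any expert in a common $\epsilon$-ball with $j$, possibly $j$ itself. We claim that from this moment on
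\[
\Phi:=R(i)+\frac1\eta\ln\frac1{p(j)}\le B .
\]
This is true at first, by \eqref{eq:slack} and $p(j)\ge1/2$. By \eqref{eq:step}, a play step raises $\Phi$ by at most
\[
\big(\bar\ell_t-\ell_t(i)\big)+\big(\ell_t(j)-\bar\ell_t+\eta\big)\le2\epsilon+\eta\le3\eta .
\]
A later promotion increases $\eta$ and at worst halves $p(j)$, so it raises $\Phi$ by at most $(\ln2)/\eta$. In both cases $B$ rises at least as much, by \eqref{eq:budget}, and the claim follows. As $R(i)\le\Phi\le B$, expert $i$ is never promoted afterwards.

\emph{Counting.}
A promotion with $\eta<\epsilon$ has $1\le k<\epsilon^2T$, so there are at most $\epsilon^2T$ of these. We have just seen that there are at most $\N(\epsilon,L_T)$ others. Thus $k\le\epsilon^2T+\N(\epsilon,L_T)$ when the game ends, and at that point
\[
\Regret=\sup_iR(i)\le B=2k+5\sqrt{kT}\le7\sqrt{kT}\le7\sqrt{\epsilon^2T^2+T\,\N(\epsilon,L_T)}.\qedhere
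\]
\end{proof}

\section{Tuning the Parameters}

Corollary~\ref{cor:tune} needs no further argument. This section gives two optional variants, with $N=\N(\epsilon,L_T)$.

\paragraph{Known accuracy.}
Given $\epsilon$, replace the term $3\eta t$ of the budget by $(\eta+2\epsilon)t$. A play step now raises $B$ by $\eta+2\epsilon$, so the proof no longer needs $\eta\ge\epsilon$. Hence $k\le N$ and
\[
\Regret\le2\epsilon T+2N+3\sqrt{NT}.
\]
If $N=1$, nobody is ever promoted and $\Regret\le2\epsilon T$. So this variant also meets the explicit bound $2\epsilon T+2N+8\sqrt{TN\log N}$ that appears in the analysis of \citet{cohen2017}.

\paragraph{Unknown horizon.}
Use the standard doubling trick: run Algorithm~\ref{alg:budget} afresh on blocks of lengths $1,2,4,\dots,2^M\le T$, padding the last block with zero losses. Each block has covering number at most $N$. Summing the bounds $7\epsilon2^m+7\sqrt{N2^m}$ gives $\Regret\le14\epsilon T+24\sqrt{NT}$ for all $T$ and $\epsilon$.

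\section{Applications}

Any estimate of the covering number can be substituted into Theorem~\ref{thm:main}. We note two consequences that need no estimate.

\subsection{Binary losses}

Taking $\epsilon=0$ removes the logarithm from \citet[Corollary~5]{cohen2017}. The losses need not be binary for this.

\begin{corollary}
If the experts have only $N$ distinct loss sequences, then Algorithm~\ref{alg:budget} satisfies $\Regret\le7\sqrt{NT}$.
\end{corollary}

\subsection{Few leaders}

Suppose that after each round an oracle returns a \emph{leader}, that is, an expert of least cumulative loss. A leader maximizes $R$, so it suffices to test and promote leaders. The algorithm then needs only the leader's cumulative loss and the current losses of the experts in the support of $p$.

\begin{corollary}
If $N$ balls of radius $\epsilon$ cover the leaders returned during the game, then this implementation satisfies $\Regret\le7\epsilon T+7\sqrt{NT}$.
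\end{corollary}

\begin{proof}
The proof of Theorem~\ref{thm:main} uses the cover only to count promoted experts, and these are all leaders.
\end{proof}

With $\epsilon=0$ we get regret $7\sqrt{\Lambda T}$ for $\Lambda$ distinct leaders, without knowing $\Lambda$. This is a bound of the kind obtained by \citet{gofer2013} and \citet{hazan2016}.

\section{Discussion and Open Problems}

The cover appears only in the analysis, which is why one run of the algorithm serves every $\epsilon$. It enters through a single inequality: a promoted expert $j$ protects $i$ as long as $\ell_t(j)\le\ell_t(i)+2\eta$ in the later rounds. It would be interesting to know how far this round-by-round condition can be weakened while keeping the proof as short.

Our argument does nothing to reduce the covering number itself. In particular, it leaves untouched the exponential dependence on the rank in the approximately low rank model, which \citet{cohen2017} ask about.

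\appendix

\section{Additional Proofs}

\subsection{The packing test as printed}\label{app:example}

Nothing above depends on this appendix. Algorithm~2 of \citet{cohen2017} plays only experts from a pool $S$. It admits $j$ in round $t$ if $|\ell_t(j)-\ell_t(i)|>2\epsilon$ for every $i\in S$. This test looks at the current round alone, whereas their analysis needs one member of $S$ to stay near a given expert for a whole phase.

Take $T\ge2$, $\epsilon=T^{-1/2}$ and $X=\{a,b,c\}$, where $a$ is the initial member of $S$. Let
\[
\ell_t(a)=\sigma_t,\qquad\ell_t(b)=-\sigma_t,\qquad\ell_t(c)=-1,
\]
where $\sigma_1=-1$ and $\sigma_2,\dots,\sigma_T$ are independent uniform signs. Expert $b$ is admitted in round~1. Expert $c$ is never admitted, because in every round its loss equals that of a member of $S$. The learner thus pays $-1$ in round~1 and $0$ in expectation in each later round, while $c$ pays $-T$ in total. Some fixed choice of signs therefore forces regret at least $T-1$, although $\N(\epsilon,L_T)\le3$ and \eqref{eq:cm} is $\tO(\sqrt T)$.

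The intended test presumably compares entire loss histories. Our comparison of the two proofs in the introduction assumes that reading.

\end{document}
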